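\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}

\title{An uncertainty principle for random game trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{robustness} $R_i$ of Player~$i$ in a win-lose game is the least number of payoffs that must be flipped to make this player lose. Larsson and Babichenko found that the winner of a golden game usually has robustness 1. We ask whether any random game can offer both players a good chance of a robust win. We prove that on every finite game tree with independent 0/1 payoffs, of arbitrary biases,
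\[
\Pr[R_1\ge k]\cdot\Pr[R_2\ge l]\le 2^{-kl}.
\]
The size and shape of the tree do not enter, and the base 2 is best possible. For $k=l$ the van den Berg--Kesten inequality gives $4^{-k}$, where we get $2^{-k^2}$. We deduce which tails can coexist. For $\gamma_1,\gamma_2>1$, the two players can have tails at least $\exp(-Ck^{\gamma_1})$ and $\exp(-Ck^{\gamma_2})$, in the limit of large games and for some constant $C$, if and only if $1/\gamma_1+1/\gamma_2\le1$. Every boundary pair is attained on complete binary trees with i.i.d.\ payoffs. Golden games sit at the symmetric point $(2,2)$.
\end{abstract}

\section{Introduction}

A random win-lose game consists of a finite tree, whose internal nodes are divided between two players, and of independent 0/1 payoffs at its leaves. The players see the payoffs before they play, and Player~1 wins if the value is 1. In a \emph{golden game} the tree is complete and binary, the moves alternate, Player~2 moves last, and each payoff is 1 with probability $\varphi=\frac{\sqrt5-1}{2}$. Larsson and Babichenko \cite{LB} introduced \emph{fragility}, the number of payoffs that the loser must flip in order to win, as a measure of the fairness of a game's rules. They showed that in a deep golden game one flip suffices with probability about $0.77$, and three flips with probability about $0.999$.

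Fragility merges two quantities, one for each player. Let $R_i$ be the least number of flips that make Player~$i$ lose, so that $R_i=0$ for the loser. Imagine a designer who chooses the tree and the bias of every leaf, and who wants each player to have a chance of a win that survives many flips. This leads to two questions.
\begin{enumerate}
\item If one player has a good chance of a robust win, what does this cost the other player?
\item Which pairs of tails can $R_1$ and $R_2$ have in the same game, and where do golden games stand among them?
\end{enumerate}

It is not obvious that there is any cost. If the winner were chosen by a majority vote of many fair coins, each player would have robustness at least $1000$ with probability nearly $1/2$. Our main result (Theorem~\ref{thm:main}) says that no game tree behaves like this. For every finite tree with independent payoffs,
\begin{equation}\label{eq:intro}
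\Pr[R_1\ge k]\cdot\Pr[R_2\ge l]\le 2^{-kl}.
\end{equation}
For instance, if Player~1 has robustness at least 10 with probability $1/2$, then Player~2 has robustness at least 10 with probability at most $2^{-99}$. The exponent is asymptotically exact, since the supremum of the left side of \eqref{eq:intro} over all random games is $2^{-(1+o(1))kl}$ as $kl\to\infty$ (Proposition~\ref{pro:sharp}). Table~\ref{tab:bounds} compares the full form of our bound with the one that follows from the van den Berg--Kesten (BK) inequality.

\begin{table}[ht!]
\centering
\caption{Upper bounds on $\Pr[R_1\ge k]\Pr[R_2\ge k]$, rounded up.}\label{tab:bounds}\vspace{2mm}
\begin{tabular}{c|c|c|c|c|c|}
\cline{2-6}
$k$ & 1 & 2 & 3 & 4 & 5\\ \cline{2-6}
BK inequality & 0.25 & 0.063 & $1.6\times10^{-2}$ & $4.0\times10^{-3}$ & $9.8\times10^{-4}$\\ \cline{2-6}
Theorem~\ref{thm:main} & 0.25 & 0.043 & $1.8\times10^{-3}$ & $1.6\times10^{-5}$ & $3.0\times10^{-8}$\\ \cline{2-6}
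\end{tabular}
\end{table}

For the second question, suppose that the tail of $R_i$ is at least $\exp(-Ck^{\gamma_i})$ in the limit of large games, where $\gamma_1,\gamma_2>1$. Then \eqref{eq:intro} forces $1/\gamma_1+1/\gamma_2\le1$, and this is the only restriction on the exponents (Theorem~\ref{thm:exp}). The extreme pairs arise from golden games by changing the order of play. On a complete binary tree with evenly spread moves and i.i.d.\ payoffs that make the game fair, the exponent of each player is the reciprocal of that player's share of the moves. Thus a player who makes one move in three has exponent $3$, and the opponent has exponent $3/2$. Alternating play gives the pair $(2,2)$, so no family of random games has better exponents than golden games for both players.

\subsection{Related literature}

The threshold $\varphi$ is due to Pearl \cite{Pearl}. Later work on random minimax games includes games on Galton--Watson trees \cite{MS} and games on graphs that are not trees \cite{CSS}. In game-tree search, $R_1$ and $R_2$ are known as conspiracy numbers \cite{McA}, and proof numbers \cite{AMH} obey the same recursion. Identify a strategy with the set of leaves to which it can lead. Then $R_i$ is also the largest number of disjoint winning strategies of Player~$i$, a quantity that governs the effect of evaluation errors \cite{LM,DL}.

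In view of this description, the BK inequality \cite{BK} gives $\Pr[R_i\ge k]\le\Pr[R_i\ge1]^k$, and hence the BK row of Table~\ref{tab:bounds}. It has been refined for disjoint paths in planar graphs \cite{Gladkov} and in terms of influences \cite{Tesio}. However, \eqref{eq:intro} cannot follow from bounds that treat each player separately and use only the winning probability. In a fair game either player alone can have a Poisson tail (Example~\ref{ex:poisson}), so such bounds stop at $\exp(-O(k\log k))$.

A game tree is the same as a series-parallel network, with parallel connections for Player~1 and series connections for Player~2. Call an edge open if its payoff is 1. Then $R_1$ is the maximum flow through open edges, and $R_2$ is the least number of closed edges on a path between the terminals. So \eqref{eq:intro} is a probabilistic analogue of the length-width inequality of Moore and Shannon \cite{MoSh}, by which a network of width $k$ and length $l$ has at least $kl$ edges. The closest estimate that we know is Aizenman's bound $e^{-\alpha k^2}$ for $k$ spanning clusters in critical planar percolation \cite{Aiz}. Its proof slices a square into strips and uses crossing estimates for the model at hand, whereas we assume neither criticality nor any regularity of the tree.

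There is also a link with extremal set theory. The sets of leaves that contain $k$ disjoint strategies of Player~1 and $l$ disjoint strategies of Player~2 form a $kl$-intersecting family. A general $kl$-intersecting family has $p$-biased measure at most $p^{kl}$ when $p\le1/(kl+1)$, and this fails for larger $p$; see \cite{Fri,Fil}. Theorem~\ref{thm:coupled} shows that for families coming from game trees the bound persists up to $p=1/2$, which is the value relevant to \eqref{eq:intro}.

Comparing two coupled copies of a configuration is a standard device for correlation inequalities \cite{BK,Gladkov}. Adding monotone curves along one axis at parallel connections, and along the other at series connections, goes back to Minty \cite{Minty}. The random staircases to which we apply this idea appear to be new. We leave two questions open. What is the exact range of the pair $(\Pr[R_1\ge k],\Pr[R_2\ge l])$? Does \eqref{eq:intro} hold for flows and distances in networks that are not series-parallel?

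\section{Model and main results}

A \emph{game tree} is a finite rooted tree in which every internal node belongs to Player~1 or to Player~2. The degrees and the depths of the leaves are arbitrary, and the moves need not alternate. A \emph{game} $G$ on the tree assigns a payoff $G(e)\in\{0,1\}$ to every leaf $e$. Player~1 maximizes and Player~2 minimizes. In a \emph{random game} the payoffs are independent, but not necessarily identically distributed. We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$.

\begin{definition}
The \emph{robustness} $R_i=R_i(G)$ of Player~$i$ is the Hamming distance from $G$ to the set of games on the same tree that Player~$i$ loses.
\end{definition}

Exactly one of $R_1,R_2$ is positive, and $G$ is $d$-fragile in the sense of \cite{LB} if and only if $R_1+R_2\le d$.

\begin{observation}\label{obs:rec}
At a leaf $e$ we have $R_1=G(e)$ and $R_2=1-G(e)$. If the root belongs to Player~$i$ and its subgames are $G_1,\dots,G_m$, then
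\[
R_i(G)=\sum_{j}R_i(G_j),\qquad R_{3-i}(G)=\min_j R_{3-i}(G_j).
\]
Indeed, the mover loses exactly when he loses every subgame, and the subgames have disjoint sets of leaves. The opponent loses exactly when she loses some subgame.
\end{observation}

\begin{example}\label{ex:poisson}
Let Player~1 choose one of $N$ leaves, each with payoff 1 with probability $\lambda/N$. As $N\to\infty$, the law of $R_1$ tends to the Poisson law with mean $\lambda$, and for $\lambda=\ln2$ the game becomes fair. Player~2 pays for this, because $R_2\le1$. Note also that
\[
\Pr[R_2\ge1]\cdot\E\big[2^{R_1}\big]=(1-\lambda/N)^N(1+\lambda/N)^N\longrightarrow1 .
\]
\end{example}

Our main result bounds the product of the odds of the two players.

\begin{theorem}\label{thm:main}
Consider any random game and any $k,l\in\N$. Put $a=\Pr[R_1\ge k]$ and $b=\Pr[R_2\ge l]$. Then
\begin{equation}\label{eq:odds}
(2^{kl}-1)\,ab\le(1-a)(1-b).
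\end{equation}
In particular $ab\le\big(1+\sqrt{2^{kl}-1}\,\big)^{-2}\le2^{-kl}$. Moreover,
\begin{equation}\label{eq:mgf}
\Pr[R_2\ge l]\cdot\E\big[2^{\,lR_1}\big]\le1,
\end{equation}
and the same holds with the players exchanged.
\end{theorem}

For $k=l=1$, \eqref{eq:odds} is an equality in every game. Example~\ref{ex:poisson} shows that \eqref{eq:mgf} can be arbitrarily close to an equality while the game stays fair.

We read the product $ab$ as the probability of an event for two independent copies of the game. The proof allows the two copies to be coupled and to have different biases.

\begin{theorem}\label{thm:coupled}
Let $\beta\ge2$. Let $G$ and $G'$ be random games on the same tree, such that the pairs $(G(e),G'(e))$ are independent over the leaves $e$ and satisfy
\begin{equation}\label{eq:leaf}
\Pr[G(e)=0,\ G'(e)=1]\ \ge\ (\beta-1)\Pr[G(e)=1,\ G'(e)=0].
\end{equation}
Put $X=R_1(G)$ and $Y=R_2(G')$. Then, for all $k,l\in\N$,
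\begin{gather}
(\beta^{kl}-1)\Pr[X\ge k,\ Y\ge l]\le\Pr[X<k,\ Y<l],\label{eq:c1}\\
\E\big[\beta^{\,lX}\mathbf 1_{\{Y\ge l\}}\big]\le1.\label{eq:c2}
\end{gather}
In particular $\Pr[X\ge k,\ Y\ge l]\le\beta^{-kl}$.
\end{theorem}

\begin{rem}
Condition \eqref{eq:leaf} holds with $\beta=2$ whenever $G$ and $G'$ have the same law, for example when $G'$ is a noisy copy of $G$. It holds with $\beta=1/p$ when the payoffs of $G$ are Bernoulli$(p)$, $0<p\le1/2$, and $G'=1-G$. The latter case is the statement on intersecting families in the introduction.
\end{rem}

Games with just two moves show that the constants cannot be improved.

\begin{proposition}\label{pro:sharp}
Let $k,l\in\N$.
\begin{itemize}
\item[(i)] For every $\beta\ge2$ there are $G,G'$ as in Theorem~\ref{thm:coupled} with $\Pr[X\ge k,\ Y\ge l]=\beta^{-kl}$.
\item[(ii)] There is a random game with i.i.d.\ payoffs for which
\[
\Pr[R_1\ge k]\Pr[R_2\ge l]\ \ge\ 2^{-kl}\Big(e\sqrt{\max\{k,l\}}\Big)^{-\min\{k,l\}} .
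\]
\end{itemize}
\end{proposition}

The right side in (ii) is $2^{-(1+o(1))kl}$ as $kl\to\infty$, even when one of $k,l$ stays fixed.

These examples are tailored to one pair $(k,l)$. For games that are extremal at all scales, up to constants in the exponent, we return to complete binary trees. A \emph{schedule} is a word $w\in\{1,2\}^n$. Let $G_w(p)$ be the game on the complete binary tree of depth $n$ in which Player~$w_t$ makes the $t$-th move and the payoffs are i.i.d.\ Bernoulli$(p)$. Let $\tau_i(j)$ be the time of the $j$-th move of Player~$i$, with $\tau_i(0)=0$.

\begin{proposition}\label{pro:sched}
For all $r\in\N$ and $\varepsilon\in(0,1/2]$ there are $c,C>0$ with the following property. Suppose that in $G_w(p)$ no player moves more than $r$ times in a row, and that each player wins with probability at least $\varepsilon$. If $k\in\N$ and Player~$i$ has at least $j=\lceil\log_2k\rceil$ moves, then
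\[
\exp\big(-C\,2^{\tau_i(j)}\big)\le\Pr[R_i\ge k]\le\exp\big(-c\,2^{\tau_i(j)}\big).
\]
\end{proposition}

For larger $k$ the probability is zero. In a golden game $r=1$, $\varepsilon=\varphi^2$ and $2^{\tau_i(j)}=\Theta(k^2)$.

\begin{definition}
A pair $(\gamma_1,\gamma_2)\in(1,\infty)^2$ is \emph{attainable} if there are a constant $C$ and a sequence of random games $G_n$ such that, for $i=1,2$ and all $k\in\N$,
\[
\liminf_{n\to\infty}\Pr[R_i(G_n)\ge k]\ge\exp(-Ck^{\gamma_i}).
\]
\end{definition}

\begin{theorem}\label{thm:exp}
A pair $(\gamma_1,\gamma_2)\in(1,\infty)^2$ is attainable if and only if $1/\gamma_1+1/\gamma_2\le1$. In the case of equality, it is attained by fair games $G_n$ on complete binary trees with i.i.d.\ payoffs, in which $\Pr[R_i(G_n)\ge k]=\exp(-\Theta(k^{\gamma_i}))$ for every $k$ and all sufficiently large $n$. The implied constants depend only on $\gamma_1,\gamma_2$.
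\end{theorem}

\section{Proofs}

We first prove Theorem~\ref{thm:coupled}, and then recall and derive the other results. Fix $\beta\ge2$.

A direct induction on the bound $\beta^{-kl}$ fails, because a union bound over the ways of splitting $k$ between two subgames loses a factor $k+1$ at each node. Inequality \eqref{eq:c2} is multiplicative at the nodes of Player~1, but not at those of Player~2. We therefore strengthen it to a property that is symmetric in the players. Inequality \eqref{eq:c2} says that the numbers $\beta^{kl}\Pr[X=k,\,Y\ge l]$, $k\in\N_0$, fit under the distribution of some random variable $A_l$. We will also require that $A_l$ grows with $l$, and that it crosses each level with a prescribed probability.

\begin{definition}\label{def:stair}
Let $(X,Y)$ be a pair of random variables with values in $\N_0$. A \emph{staircase} for $(X,Y)$ is a sequence $A_0\le A_1\le\cdots$ of random variables with values in $\N_0\cup\{\infty\}$, on any probability space, such that for all $k,l\in\N_0$
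\begin{align}
\Pr[A_l=k]&\ge\beta^{kl}\Pr[X=k,\ Y\ge l],\tag{S1}\label{S1}\\
\Pr[A_l<k\le A_{l+1}]&\ge\big(\beta^{k(l+1)}-\beta^{kl}\big)\Pr[X\ge k,\ Y>l].\tag{S2}\label{S2}
\end{align}
The pair is \emph{admissible} if it has a staircase and, for all $k,l\in\N_0$,
\begin{equation}\tag{D}\label{D}
\Pr[X=k,\ Y=l]\ge\Pr[X>k,\ Y>l].
\end{equation}
\end{definition}

By \eqref{S1} with $l=0$, the variable $A_0$ has the law of $X$. Adding $\Pr[X=k,\,Y>l]$ to both sides shows that \eqref{D} is equivalent to
\begin{equation}\tag{D$'$}\label{D'}
\Pr[X=k,\ Y\ge l]\ge\Pr[X\ge k,\ Y>l].
\end{equation}

We begin with a single leaf.

\begin{lemma}\label{lem:leaf}
If $X,Y\in\{0,1\}$ and $\Pr[X=Y=0]\ge(\beta-1)\Pr[X=Y=1]$, then $(X,Y)$ is admissible.
\end{lemma}

\begin{proof}
Write $p_{xy}=\Pr[X=x,\,Y=y]$. The only nontrivial case of \eqref{D} is $p_{00}\ge p_{11}$, which holds because $\beta\ge2$.

Put $A_0=X$. For $l\ge1$, put $A_l=0$ if $(X,Y)=(0,1)$, and $A_l=1$ otherwise. This sequence is nondecreasing. Condition \eqref{S1} is an equality for $l=0$ and for $(k,l)=(0,1)$. For $(k,l)=(1,1)$ it reads $p_{00}+p_{10}+p_{11}\ge\beta p_{11}$, which is true. In all other cases its right side is zero. The right side of \eqref{S2} is zero unless $(k,l)=(1,0)$, and in that case \eqref{S2} reads $p_{00}\ge(\beta-1)p_{11}$.
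\end{proof}

The next lemma exchanges the players.

\begin{lemma}\label{lem:swap}
If $(X,Y)$ is admissible, then so is $(Y,X)$.
\end{lemma}

\begin{proof}
Condition \eqref{D} is symmetric. Let $(A_l)$ be a staircase for $(X,Y)$. For $k,l\in\N_0$ put
\[
S(k,l)=\Pr[X\ge k,\ Y\ge l],\qquad V(k,l)=\Pr[A_l<k]+\beta^{kl}S(k,l).
\]
Then $V\ge0$, and $V(k,0)=1$ because $A_0$ has the law of $X$. By \eqref{S2},
\begin{align}
V(k,l)-V(k,l+1)&=\Pr[A_l<k\le A_{l+1}]+\beta^{kl}S(k,l)-\beta^{k(l+1)}S(k,l+1)\notag\\
&\ge\beta^{kl}\big(S(k,l)-S(k,l+1)\big)\notag\\
&=\beta^{kl}\Pr[Y=l,\ X\ge k].\label{eq:V1}
\end{align}
By \eqref{S1}, we have $\Pr[A_l=k]\ge\beta^{kl}(S(k,l)-S(k+1,l))$, and so
\begin{align}
V(k+1,l)-V(k,l)&=\Pr[A_l=k]+\beta^{(k+1)l}S(k+1,l)-\beta^{kl}S(k,l)\notag\\
&\ge\big(\beta^{(k+1)l}-\beta^{kl}\big)\Pr[Y\ge l,\ X>k].\label{eq:V2}
\end{align}
Hence $V$ takes values in $[0,1]$, and it is nonincreasing in $l$ and nondecreasing in $k$. Let $U$ be uniform on $(0,1)$, and put
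\[
B_k=\sup\{l\in\N_0:\ U\le V(k,l)\}.
\]
Then $B_0\le B_1\le\cdots$ and $\Pr[B_k\ge l]=V(k,l)$. The left side of \eqref{eq:V1} is $\Pr[B_k=l]$, and the left side of \eqref{eq:V2} is $\Pr[B_k<l\le B_{k+1}]$. So these two inequalities say that $(B_k)$ is a staircase for $(Y,X)$.
\end{proof}

It remains to treat a move of Player~1. Here we add the two staircases.

\begin{lemma}\label{lem:sum}
If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent admissible pairs, then the pair $(X,Y)=(X_1+X_2,\ \min\{Y_1,Y_2\})$ is admissible.
\end{lemma}

\begin{proof}
Fix $k,l\in\N_0$. For $m=1,2$ and $i\in\N_0$ write
\[
u_m(i)=\Pr[X_m=i,\ Y_m\ge l],\qquad s_m(i)=\Pr[X_m\ge i,\ Y_m>l].
\]
Condition \eqref{D'} for the two pairs says that $u_m(i)\ge s_m(i)$. By independence and a union bound,
\[
\Pr[X=k,\ Y\ge l]=\sum_{i=0}^ku_1(i)u_2(k-i)\ge\sum_{i=0}^ks_1(i)s_2(k-i)\ge\Pr[X\ge k,\ Y>l].
\]
This is \eqref{D'} for $(X,Y)$.

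Take independent staircases $(A^1_j)$ and $(A^2_j)$ for the two pairs, and put $A_j=A^1_j+A^2_j$. This sequence is nondecreasing. Write $q=\beta^l$ and $Q=\beta^{l+1}$. Condition \eqref{S1} holds because
\[
\Pr[A_l=k]\ge\sum_{i=0}^kq^iu_1(i)\,q^{k-i}u_2(k-i)=q^k\Pr[X=k,\ Y\ge l].
\]

For \eqref{S2}, we pass from $A_l$ to $A_{l+1}$ by moving first $A^1$ and then $A^2$, and we record which of the two moves crosses level $k$. For $0\le i\le k$ define
\begin{align*}
E_i&=\{A^1_l<i\le A^1_{l+1},\ \ A^2_l=k-i\},\\
F_i&=\{A^1_{l+1}=i,\ \ A^2_l<k-i\le A^2_{l+1}\}.
\end{align*}
Each of these events implies $A_l<k\le A_{l+1}$. They are pairwise disjoint. Indeed, the $E_i$ prescribe different values of $A^2_l$, the $F_i$ prescribe different values of $A^1_{l+1}$, and the sum $A^1_{l+1}+A^2_l$ is at least $k$ on every $E_i$ and less than $k$ on every $F_i$.

Put $v(i)=\Pr[\min\{X_1,k\}=i,\ Y_1>l]$, so that $v(i)\le s_1(i)$. We apply \eqref{S2} to $A^1$ and \eqref{S1} to $A^2$, and then use $u_2\ge s_2$. This gives
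\begin{align}
\Pr[E_i]&\ge(Q^i-q^i)s_1(i)\cdot q^{k-i}u_2(k-i)\notag\\
&\ge\big(Q^iq^{k-i}-q^k\big)\,v(i)\,s_2(k-i).\label{eq:E}
\end{align}
For $i<k$ we have $v(i)=\Pr[X_1=i,\ Y_1\ge l+1]$. Applying \eqref{S1} to $A^1_{l+1}$ and \eqref{S2} to $A^2$, we get
\begin{align}
\Pr[F_i]&\ge Q^iv(i)\cdot(Q^{k-i}-q^{k-i})s_2(k-i)\notag\\
&=\big(Q^k-Q^iq^{k-i}\big)\,v(i)\,s_2(k-i).\label{eq:F}
\end{align}
This also holds for $i=k$, where the right side is zero. When we add \eqref{eq:E} and \eqref{eq:F}, the terms $Q^iq^{k-i}$ cancel. Therefore
\begin{align*}
\Pr[A_l<k\le A_{l+1}]&\ge(Q^k-q^k)\sum_{i=0}^kv(i)s_2(k-i)\\
&=(Q^k-q^k)\Pr[X\ge k,\ Y>l],
\end{align*}
which is \eqref{S2}.
\end{proof}

\noindent{\bf Theorem~\ref{thm:coupled}.} \emph{If the pairs $(G(e),G'(e))$ are independent and satisfy \eqref{eq:leaf} with $\beta\ge2$, then $X=R_1(G)$ and $Y=R_2(G')$ satisfy \eqref{eq:c1} and \eqref{eq:c2}.}

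\begin{proof}
We show by induction on the tree that $(X,Y)$ is admissible. At a leaf, $(X,Y)=(G(e),1-G'(e))$, so \eqref{eq:leaf} is the hypothesis of Lemma~\ref{lem:leaf}. At an internal node, the pairs $(X_j,Y_j)$ of the subgames are independent. If the node belongs to Player~1, then $(X,Y)=(\sum_jX_j,\min_jY_j)$ by Observation~\ref{obs:rec}, and we apply Lemma~\ref{lem:sum} repeatedly. If it belongs to Player~2, then $(Y,X)=(\sum_jY_j,\min_jX_j)$. In this case we apply Lemma~\ref{lem:swap} to each subgame, then Lemma~\ref{lem:sum}, and then Lemma~\ref{lem:swap} once more.

Let $(A_l)$ be a staircase for $(X,Y)$. Summing \eqref{S1} over $k$ gives \eqref{eq:c2}. For \eqref{eq:c1}, we use \eqref{S1} with $\beta^{il}\ge1$, and \eqref{S2} with $\{Y>j\}\supseteq\{Y\ge l\}$ for $j<l$:
\begin{align*}
\Pr[X<k]=\Pr[A_0<k]&=\sum_{i=0}^{k-1}\Pr[A_l=i]+\sum_{j=0}^{l-1}\Pr[A_j<k\le A_{j+1}]\\
&\ge\Pr[X<k,\ Y\ge l]+(\beta^{kl}-1)\Pr[X\ge k,\ Y\ge l].
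\end{align*}
This is \eqref{eq:c1}. The bound $\beta^{-kl}$ follows from \eqref{eq:c2} by restricting to $X\ge k$.
\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.} \emph{Every random game satisfies \eqref{eq:odds} and \eqref{eq:mgf}, and $ab\le(1+\sqrt{2^{kl}-1})^{-2}\le2^{-kl}$.}

\begin{proof}
Let $G'$ be an independent copy of $G$. Then \eqref{eq:leaf} holds with $\beta=2$, and $X$ and $Y$ are independent. So \eqref{eq:c1} and \eqref{eq:c2} become \eqref{eq:odds} and \eqref{eq:mgf}. Since $(1-a)(1-b)\le(1-\sqrt{ab})^2$, inequality \eqref{eq:odds} gives $\sqrt{ab}\,\big(1+\sqrt{2^{kl}-1}\big)\le1$. Also $(1+\sqrt{x-1})^2\ge x$ for $x\ge1$. Finally, exchanging the owners of all nodes and complementing all payoffs exchanges $R_1$ and $R_2$.
\end{proof}

\noindent{\bf Proposition~\ref{pro:sharp}.} \emph{The bound $\beta^{-kl}$ is attained, and the bound $2^{-kl}$ is attained up to a factor $(e\sqrt{\max\{k,l\}})^{-\min\{k,l\}}$.}

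\begin{proof}
Let Player~1 choose one of $k$ rows, after which Player~2 chooses one of $N$ leaves in that row. By Observation~\ref{obs:rec}, $R_1$ is the number of rows that contain no zero, and $R_2$ is the least number of zeros in a row.

For (i), take $N=l$, let the payoffs of $G$ be Bernoulli$(1/\beta)$, and put $G'=1-G$. Then \eqref{eq:leaf} holds. The event $\{X\ge k,\ Y\ge l\}$ occurs exactly when all $kl$ payoffs of $G$ are 1.

For (ii), we may assume by symmetry that $k\le l$. Put $\lambda=l/2$, and let each payoff be 0 with probability $\lambda/N$. If $Z$ is Poisson with mean $\lambda$, then as $N\to\infty$
\[
\Pr[R_1\ge k]\Pr[R_2\ge l]\longrightarrow\big(e^{-\lambda}\Pr[Z\ge l]\big)^k>\Big(\frac{e^{-l}(l/2)^l}{l!}\Big)^k\ge\Big(\frac{2^{-l}}{e\sqrt l}\Big)^k,
\]
where we used $l!\le e\sqrt l\,(l/e)^l$. Any large $N$ will do.
\end{proof}

In the next proof, an elementary lower bound for one player is turned by Theorem~\ref{thm:main} into an upper bound for the other.

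\medskip
\noindent{\bf Proposition~\ref{pro:sched}.} \emph{Suppose that in $G_w(p)$ runs of moves have length at most $r$, and that both winning probabilities are at least $\varepsilon$. If Player~$i$ has at least $j=\lceil\log_2k\rceil$ moves, then $-\ln\Pr[R_i\ge k]=\Theta(2^{\tau_i(j)})$, with constants depending only on $r$ and $\varepsilon$.}

\begin{proof}
Let $p_t$ be the probability that Player~1 wins a given subgame rooted at depth $t$, and put $z_t=\log_2(1/p_t)$. If $w_{t+1}=2$, then $p_t=p_{t+1}^2$, so $z_{t+1}=z_t/2$. If $w_{t+1}=1$, then $p_t\le2p_{t+1}$, so $z_{t+1}\le z_t+1$.

Put $z=\max\{r,\log_2(1/\varepsilon)\}$ and $L=z+r$. We have $z_0\le z$. Starting from a value at most $z$, a run of Player~1 leads to a value at most $L$, and the next move of Player~2 leads to a value at most $L/2\le z$. Hence $p_t\ge2^{-L}$ for all $t$. By symmetry, $1-p_t\ge2^{-L}$ as well.

Let $m_i(t)$ be the number of moves of Player~$i$ among the first $t$. If Player~$i$ wins all $2^t$ subgames at depth $t$, then $R_i\ge2^{m_i(t)}$ by Observation~\ref{obs:rec}. These subgames are independent, so
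\begin{equation}\label{eq:low}
\Pr\big[R_i\ge2^{m_i(t)}\big]\ge2^{-L2^t}\qquad(0\le t\le n).
\end{equation}
Taking $t=\tau_i(j)$ proves the lower bound, because $k\le2^j$.

For the upper bound we may assume $i=1$. Choose $h\in\N$ with $2^h\ge L+1$. Since $m_1(t)+m_2(t)=t$, Theorem~\ref{thm:main} and \eqref{eq:low} for Player~2 give
\begin{equation}\label{eq:up}
\Pr\big[R_1\ge2^{h+m_1(t)}\big]\le\frac{2^{-2^{h+t}}}{\Pr[R_2\ge2^{m_2(t)}]}\le2^{-2^t}.
\end{equation}
Consecutive values of $\tau_1$ differ by at most $r+1$. If $j>h$, take $t=\tau_1(j-h-1)$. Then $2^{h+m_1(t)}=2^{j-1}<k$ and $t\ge\tau_1(j)-(h+1)(r+1)$, so \eqref{eq:up} gives the claim. If $j\le h$, then $\tau_1(j)\le h(r+1)$, and the claim follows from $\Pr[R_1\ge k]\le1-\varepsilon$.
\end{proof}

\noindent{\bf Theorem~\ref{thm:exp}.} \emph{A pair $(\gamma_1,\gamma_2)\in(1,\infty)^2$ is attainable if and only if $1/\gamma_1+1/\gamma_2\le1$. In the case of equality, there are fair games on complete binary trees with i.i.d.\ payoffs and with tails $\exp(-\Theta(k^{\gamma_i}))$.}

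\begin{proof}
Suppose that the pair is attainable. Letting $n\to\infty$ in Theorem~\ref{thm:main}, we obtain
\[
kl\ln2\le C(k^{\gamma_1}+l^{\gamma_2})\qquad(k,l\in\N).
\]
Take $k=\lceil s^{1/\gamma_1}\rceil$ and $l=\lceil s^{1/\gamma_2}\rceil$, and let $s\to\infty$. The left side is at least $s^{1/\gamma_1+1/\gamma_2}\ln2$ and the right side is $O(s)$. Hence $1/\gamma_1+1/\gamma_2\le1$.

For the converse it suffices to treat the case of equality, since increasing an exponent preserves attainability. Consider the schedule of length $n$ with $m_1(t)=\lfloor t/\gamma_1\rfloor$, and hence $m_2(t)=\lceil t/\gamma_2\rceil$. Its runs have length less than $2\max\{\gamma_1,\gamma_2\}$, and $|\tau_i(j)-\gamma_ij|\le\gamma_i$. The winning probability of Player~1 in $G_w(p)$ is continuous in $p$ and goes from 0 to 1, so some $p$ makes it equal to $1/2$. Let $G_n$ be this game.

Fix $k$ and put $j=\lceil\log_2k\rceil$. For large $n$ both players have at least $j$ moves, and $2^{\tau_i(j)}=\Theta(k^{\gamma_i})$. Proposition~\ref{pro:sched} now gives $\Pr[R_i(G_n)\ge k]=\exp(-\Theta(k^{\gamma_i}))$, with constants that depend only on $\gamma_1$ and $\gamma_2$.
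\end{proof}

\end{document}
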